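# One Scalar per Step: Local Superlinear Convergence, From Almost Every Start, of Weak Secant Methods With Exact Structure and Balanced Weights

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Diagonal and other structured quasi-Newton methods often replace the secant equation by the weak secant equation, which is one scalar condition per iteration. We ask how much speed this costs. Suppose that the objective is analytic near a minimizer with positive definite Hessian, and that this Hessian is the sum of a computed part and a matrix from a prescribed linear space. We study least-change weak secant updates in that space, started near the minimizer and its Hessian. For every positive weight, meaning one that gives nondegenerate semidefinite corrections, each run converges either Q-superlinearly or along an asymptotic two-step zigzag. If the weight also satisfies a balance inequality, convergence is Q-superlinear for almost every pair of initial point and initial matrix. The inequality holds for the usual diagonal updates when the Hessian at the solution is diagonal. For every linear structure, including every sparsity pattern, it holds for an explicit weight built from a factor-two approximation of the Hessian. On quadratics, "almost every" cannot be replaced by "every" once the space has dimension at least two.

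**INDEX TERMS** Weak secant equation, structured quasi-Newton methods, diagonal updating, nonlinear least squares, superlinear convergence.

## I. INTRODUCTION

We consider the minimization of a smooth function $f$ of $n\ge2$ variables. The motivating case is nonlinear least squares,

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12\|r(x)\|^2. \tag{1}$$

If $J$ is the Jacobian of $r$, the gradient and Hessian are

$$g(x)=J(x)^Tr(x),\qquad \nabla^2f(x)=J(x)^TJ(x)+\sum_i r_i(x)\nabla^2r_i(x). \tag{2}$$

A structured quasi-Newton method models the Hessian by

$$B_k=C(x_k)+A_k,\qquad A_k\in\mathcal S. \tag{3}$$

Here $C$ is a computed part, such as $J^TJ$ or zero, and $\mathcal S$ is a linear space of symmetric matrices, such as the diagonal matrices or those with a given sparsity pattern. The classical theory updates $A_k$ by the least change that satisfies the $n$ scalar conditions of a secant equation. When the structure is exact at the solution, this gives local Q-superlinear convergence [1], [2].

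Dennis and Wolkowicz [3] introduced the weak secant equation

$$s_k^TB_{k+1}s_k=\gamma_k, \tag{4}$$

where $s_k=x_{k+1}-x_k$ and $\gamma_k$ measures the curvature along $s_k$. Since (4) is a single condition, its least-change update has a closed form in any space $\mathcal S$. Zhu, Nazareth and Wolkowicz [4] used it for diagonal updating, and Enshaei, Leong and Farid [5] allowed weighted norms. Yahaya *et al.* [6], [7] combined it with a curvature estimate adapted to (1). Their paper [7], which is our starting point, uses a weighted Frobenius norm and states an R-linear rate.

These works leave a basic question. If the structure is exact at the solution, is anything lost by keeping one condition out of $n$? There is reason to think so. With $H$ the Hessian at the solution, superlinear convergence requires $\|(B_k-H)s_k\|=o(\|s_k\|)$ [8]. Equation (4) yields only $s_k^T(B_k-H)s_k=o(\|s_k\|^2)$, which an indefinite error can satisfy without being small.

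The closest positive result concerns the Barzilai–Borwein method, which is (4) for multiples of the identity. On quadratics in two variables it is R-superlinear except on a balanced zigzag orbit [9], [10]. In dimension four and higher, where multiples of the identity generally cannot represent the Hessian, it fails to be superlinear on an open set [11]. Other ways of learning a Hessian use more than (4): random probing directions [12], selected Hessian-vector products [13], or coordinatewise secant ratios [14].

Our results assume analyticity, a positive definite Hessian, exact structure at the solution, and a start near the solution and its Hessian. The contributions are as follows.

1. For every positive weight, every run has an exact asymptotic Q-factor. If that factor is nonzero, the matrices converge and the iterates zigzag.
2. For a positive and balanced weight, the Q-factor is zero for almost every initial pair $(x_0,A_0)$. Without balance, the same holds except possibly for runs whose limiting iteration matrix has a repeated eigenvalue.
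3. Both weights proposed in [7] are balanced when the Hessian at the solution is diagonal. Every linear structure has an explicit balanced weight, given a factor-two approximation of that Hessian.

The mechanism is that one iteration near a zigzag doubles area in a plane of perturbations, whatever the structure and weight. This extends the instability behind the two-dimensional analysis in [9]. The main difficulty is to show that a slow run must settle into zigzags at all, because its corrections are known only to be square summable.

Section II states the algorithm, Section III proves the main theorem, and Section IV applies it. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|y\|_H^2=y^THy$, and $\langle X,Y\rangle=\operatorname{tr}(XY)$.

## II. DESIGN AND STATEMENT OF THE PROPOSED ALGORITHM

We allow any curvature estimate of the form

$$\gamma_k=s_k^T\Gamma(x_k,s_k)s_k. \tag{5}$$

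The usual estimate $s_k^T(g_{k+1}-g_k)$ has $\Gamma(x,s)=\int_0^1\nabla^2f(x+ts)\,dt$. The structured estimate of [6], [7],

$$\gamma_k=\|J_{k+1}s_k\|^2+r_{k+1}^T(J_{k+1}-J_k)s_k,$$

has $\Gamma(x,s)=(J^TJ)(x+s)+\sum_ir_i(x+s)\int_0^1\nabla^2r_i(x+ts)\,dt$.

A *weight* is a self-adjoint positive semidefinite operator $\mathcal P$ on symmetric matrices whose range is $\mathcal S$. It defines on $\mathcal S$ the inner product $\langle X,Y\rangle_{\mathcal P}=\langle X,\mathcal P^\dagger Y\rangle$. Put

$$[s,t]=t^T\mathcal P(ss^T)\,t .$$

Then $[s,t]=[t,s]$ and $[s,t]^2\le[s,s][t,t]$.

**Lemma 1.** *If $[s_k,s_k]>0$, the matrix of $\mathcal S$ that satisfies (4) and is closest to $A_k$ in $\|\cdot\|_{\mathcal P}$ is*

$$A_{k+1}=A_k+\frac{\gamma_k-s_k^T(C(x_{k+1})+A_k)s_k}{[s_k,s_k]}\,\mathcal P(s_ks_k^T). \tag{6}$$

*Proof.* For $X\in\mathcal S$ we have $s^TXs=\langle X,\mathcal P(ss^T)\rangle_{\mathcal P}$. So (4) defines a hyperplane with normal $\mathcal P(s_ks_k^T)$, whose squared norm is $[s_k,s_k]$. Formula (6) is the projection onto it. ∎

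Three choices will be used.

1. **Fixed diagonal weight.** The space $\mathcal S$ consists of the diagonal matrices, and $\mathcal P(X)=\operatorname{diag}(w_i^2X_{ii})$ with $w_i>0$.
2. **Variable diagonal weight.** This is Choice 1 with $C=0$ and $w_i=(B_k)_{ii}$, the DFP-type weight of [7]. It is the only variable weight we consider.
3. **Sized weight for any structure.** Let $\Pi$ be the Frobenius projector onto an arbitrary space $\mathcal S_0$ of symmetric matrices. Given $M\succ0$ and $0<\kappa\le\lambda_{\min}(M)^2/2$, set
$$\mathcal P(X)=\langle M,X\rangle M+\kappa\,\Pi(X),\qquad \mathcal S=\mathcal S_0+\operatorname{span}\{M\}. \tag{7}$$
The first term plays the role of sizing [3]. If $\mathcal S_0$ is a sparsity pattern containing $M$, the cost of (6) is proportional to the number of nonzeros.

**Algorithm 1** (Structured weak secant method).

**Input:** $x_0\in\mathbb R^n$, $A_0\in\mathcal S$ and $\varsigma\in(0,\frac12)$. Set $k=0$.

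**Step 1:** Stop if $g_k=0$. Otherwise solve $B_kd_k=-g_k$, with $B_k$ from (3).

**Step 2:** Take the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ with $f(x_k+\alpha_kd_k)\le f(x_k)+\varsigma\alpha_kg_k^Td_k$. Set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3:** Compute $A_{k+1}$ by (6), increase $k$, and return to Step 1.

*Remark 1.* The update in [7] also contains a trace penalty and a forgetting factor. We omit both, because in general they alter a model that is already exact. No safeguard is used, and no convergence result of [7] is needed.

## III. CONVERGENCE ANALYSIS

**Assumption 1.** *The functions $f$ and $C$ are real analytic near $x^*$, with $g(x^*)=0$ and $H=\nabla^2f(x^*)\succ0$. The function $\Gamma$ is real analytic near $(x^*,0)$, with $\Gamma(x^*,0)=H$.*

**Assumption 2.** *The structure is exact at the solution: $A^*:=H-C(x^*)\in\mathcal S$.*

**Assumption 3.** *The weight is positive: $[s,t]\ge0$ for all $s,t$, and $[s,s]>0$ for $s\ne0$.*

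We call the weight *balanced* if there is $\bar p<5/2$ such that

$$[y+y',\,y-y']\le\bar p\,[y+y',\,y+y'] \tag{8}$$

whenever $\|y\|_H=\|y'\|_H$ and, for some $E\in\mathcal S$, the vectors $y,y'$ are eigenvectors of $H^{-1}E$ with eigenvalues of opposite signs. For Choice 2, positivity and balance refer to the weight at $A^*$.

Assumptions 1–3 are in force throughout this section. They imply that $\mathcal S$ contains the positive definite matrix $\mathcal P(I)$.

Replace $x$ by $H^{1/2}(x-x^*)$ and each model matrix $X$ by $H^{-1/2}XH^{-1/2}$, and transport $\mathcal P$ so that $[s,t]$ is unchanged. The algorithm keeps its form, and now $x^*=0$ and $H=I$. Write

$$x=\eta u\ \ (\|u\|=1),\qquad E=A-A^*,\qquad R=(I+E)^{-1},\qquad G=I-R.$$

A unit step followed by (6) is the map $T:(\eta,u,E)\mapsto(\eta_+,u_+,E_+)$ given by

$$\begin{aligned}
\bar d&=-(C(\eta u)+A)^{-1}\textstyle\int_0^1\nabla^2f(t\eta u)u\,dt,\\
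\eta_+&=\eta\|u+\bar d\|,\qquad u_+=(u+\bar d)/\|u+\bar d\|,\\
E_+&=E+\frac{\bar d^T\big(\Gamma(\eta u,\eta\bar d)-C(\eta u+\eta\bar d)-A\big)\bar d}{[\bar d,\bar d]}\,\mathcal P(\bar d\bar d^T).
\end{aligned} \tag{9}$$

For some $\varepsilon_0>0$, this map is analytic wherever $|\eta|,\|E\|<\varepsilon_0$ and $u+\bar d\neq0$, including at $\eta=0$. Define

$$v=Ru,\qquad N=\frac{\mathcal P(vv^T)}{[v,v]},\qquad a=v^TEv=u^TG(I-G)u .$$

Since $\bar d=-v+O(\eta)$,

$$x_+=\eta\,(Gu+O(\eta)),\qquad E_+=E-aN+O(\eta). \tag{10}$$

The first lemma is a bounded deterioration argument in the manner of [1], [2].

**Lemma 2.** *For every $\varepsilon>0$ there is a neighborhood of $(x^*,A^*)$ from which each run is well defined, takes unit steps, and satisfies $\eta_{k+1}\le\eta_k/2$, $\ \eta_k,\|E_k\|\le\varepsilon$ and $\sum a_k^2<\infty$.*

*Proof.* We may take $\varepsilon$ small. While $\eta,\|E\|\le\varepsilon$, Taylor's theorem gives $f(x+d)-f(x)=(\frac12+O(\varepsilon))g^Td$. So the unit step is accepted, and $\eta_+\le\eta/2$ by (10).

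For a fixed weight let $\psi(E)=\frac12\|E\|_{\mathcal P}^2$. For Choice 2 let

$$\psi(E)=\sum_i\big((1+E_{ii})^{-1}+\log(1+E_{ii})-1\big).$$

In both cases $\psi(E)$ is comparable to $\|E\|^2$, its gradient is $\mathcal P^\dagger E$, and its Hessian is $\mathcal P^\dagger$ up to a relative error $O(\varepsilon)$. Moreover $\langle E,N\rangle_{\mathcal P}=a/[v,v]$ and $\|N\|^2_{\mathcal P}=1/[v,v]$. Hence

$$\psi(E_+)=\psi(E)-\big(\tfrac12+O(\varepsilon)\big)\frac{a^2}{[v,v]}+O(\eta).$$

Summing proves all the claims by induction, provided $\eta_0$ and $E_0$ are small enough. ∎

Let $b=\|Gu\|$, so that $\eta_+/\eta=b+O(\eta)$. When $b>0$, define

$$\mu=b^2,\qquad \hat u=Gu/b,\qquad e=(G^2-\mu I)u,\qquad \sigma=\|e\|,\qquad z=u^TGe/\mu,$$
$$S=\sigma^2/\mu,\qquad V=e^T(G-\mu I)e/\mu^2,$$
$$\hat v=R\hat u,\qquad p=\hat v^TN\hat v,\qquad \nu=v^TN\hat v,\qquad h=1+p-2b\nu .$$

Let $N',p',\nu',h'$ be the quantities obtained by interchanging $v$ and $\hat v$. Finally, put $\delta=|a|+\sigma+|\eta|$ and $\omega=|a|\delta+|\eta|$.

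**Lemma 3.** *Fix $\rho>0$. Uniformly over states with $b\ge\rho/2$, $\|E\|\le\varepsilon_0/2$ and $|a|+|\eta|$ small,*

$$\mu_+=\mu-2b\nu a+S+O(\omega), \tag{11}$$
$$a_+=(2-h)a+z-S+O(\omega), \tag{12}$$
$$z_+=z-ha+V+O(\omega+\sigma^3), \tag{13}$$
$$e_+=Ge/b+O(|a|+\sigma^2+|\eta|). \tag{14}$$

*Also $\delta_+=O(\delta)$, $v_+=\hat v+O(\delta)$ and $\hat v_+=v+O(\delta)$. The constants may depend on $\rho$.*

*Proof.* Write $\langle\varphi\rangle=u^T\varphi(G)u$ for a polynomial $\varphi(\lambda)$. Then

$$\mu=\langle\lambda^2\rangle,\qquad a=\langle\lambda\rangle-\mu,\qquad \mu z=\langle\lambda^3\rangle-\mu\langle\lambda\rangle,\qquad \sigma^2=\langle\lambda^2(\lambda^2-\mu)\rangle .$$

In particular $z=O(\sigma)$.

First replace $u$ by $\hat u$, keeping $G$ fixed. This adds $\langle\varphi\cdot(\lambda^2-\mu)\rangle/\mu$ to $\langle\varphi\rangle$. Thus $\mu$, $a$, $\mu z$ and $e$ become, exactly,

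$$\mu+S,\qquad a+z-S,\qquad \mu z+\mu V-S(a+z),\qquad Ge/b-S\hat u .$$

So $z$ becomes $z+V+O(\sigma^3+|a|\sigma^2)$.

Next replace $G$ by $G_+=G-aRNR+O(a^2+|\eta|)$ and $\hat u$ by $u_+=\hat u+O(\eta)$. We have $G\hat u=bu+O(\sigma)$, $G^2\hat u=\mu\hat u+O(\sigma)$ and $v^TNv=1$. Therefore, up to $O(\omega)$, the first three moments change by

$$-pa,\qquad -2b\nu a,\qquad -\mu(1+2p)a .$$

The first two moments equal $\mu+O(\delta)$ before this change. Hence, up to $O(\omega)$, the change in $a$ is $(1-h)a$, the change in $\mu z$ is $-\mu ha$, and the change in $z$ is $-ha$.

Combining the two replacements gives (11)–(14). The remaining claims follow from these and from $G\hat u=bu+O(\sigma)$. ∎

The next inequality is where positivity enters.

**Lemma 4.** *Take $E=0$, and compute $p,\nu,p',\nu'$ from an arbitrary orthonormal pair $(v,\hat v)$. Then $9-(2-p)(2-p')\ge4$, and for either sign*

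$$(5-p')(1+p\pm2\nu)+(5-p)(1+p'\pm2\nu')>0 .$$

*Proof.* We have $p,p'\ge0$, and $pp'\le1$ by Cauchy–Schwarz. So $9-(2-p)(2-p')=5+2p+2p'-pp'\ge4$.

With $y=v\pm\hat v$,

$$1+p\pm2\nu=\frac{[v,y]}{[v,v]}\ge0,\qquad 1+p'\pm2\nu'=\frac{[\hat v,y]}{[\hat v,\hat v]}\ge0 .$$

These are not both zero, since

$$[v,y]+[\hat v,y]=\tfrac12\big([v+\hat v,y]+[v-\hat v,y]\big)\ge\tfrac12[y,y]>0 .$$

This settles the case $p,p'<5$.

Otherwise assume by symmetry that $p'=q^2\ge5$, so that $p\le q^{-2}$. Since $N,N'\succeq0$, we have $|\nu|\le1/q$ and $|\nu'|\le q$. The expression is then at least

$$(5-q^{-2})(q-1)^2-(q^2-5)(1+q^{-1})^2=\frac{4\big(q^2(q-1)(q-2)+3q+1\big)}{q^2}>0. \qquad∎$$

For a general state set

$$\begin{aligned}
D&=9-(3-h)(3-h'),\\
L_\pm&=(6-h')(1+p\mp2\nu)+(6-h)(1+p'\mp2\nu').
\end{aligned} \tag{15}$$

Suppose that $\|E\|\le\varepsilon_1$, $b>0$ and $|a|\le b^2$. Then $b=O(\varepsilon_1)$ and $|u^T\hat u|=|b+a/b|\le2b$. So $(v,\hat v)$ is within $O(\varepsilon_1)$ of an orthonormal pair, with constants that do not involve a lower bound on $b$. By Lemma 4 and compactness, we can fix $\varepsilon_1\in(0,\varepsilon_0/2)$ and $c_0>0$ so that at all such states

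$$b<\tfrac12,\qquad D\ge c_0,\qquad L_\pm\ge c_0 . \tag{16}$$

From now on, runs start in the neighborhood of Lemma 2 with $\varepsilon=\varepsilon_1$.

**Lemma 5.** *In every infinite run, $b_k$ has a limit $\rho$. If $\rho>0$, then $\sum\sigma_k^2<\infty$ and $E_k$ converges.*

*Proof.* Let $\rho=\limsup b_k$, and assume $\rho>0$. Below, $c$ and $\bar c$ denote positive constants that may depend on $\rho$.

Fix a small $\beta\in(0,\rho^2/2)$. Consider indices $i<j$, with $i$ large, such that $\mu_k\ge\rho^2-\beta$ for $i\le k<j$. The symbol $o(1)$ refers to $i\to\infty$, uniformly in $j$. By (11),

$$\mu_{k+1}=\mu_k+\sigma_k^2/\mu_k+o(1). \tag{17}$$

Thus Lemma 3 and (16) apply on this interval and at any fixed number of indices after it. Since $\mu_{k+1}\le\rho^2+o(1)$, we also have $\sigma_k^2\le\beta+o(1)$ on the interval.

Write $X_k\simeq Y_k$ if, on all such intervals,

$$\Big|\sum_{k=i}^{j-1}(X_k-Y_k)\Big|\le\bar c\Big(\sigma_i^2+\sigma_j^2+\sum_{k=i}^{j-1}\sigma_k^3\Big)+o(1)\Big(1+\sum_{k=i}^{j-1}\sigma_k^2\Big).$$

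By Lemma 2 and Cauchy–Schwarz, every sequence that is $O(\eta_k)$, $O(\delta_k^3)$, or $O(\delta_k|a_{k+l}|)$ with $l\in\{0,1,2\}$ is $\simeq0$. Shifting the index of a sequence that is $O(|a_k|+\sigma_k^2)$ changes only boundary terms, so it preserves $\simeq$.

*Step 1: eliminating terms linear in $a_k$.* Eliminating $z$ between (12) and (13) gives

$$a_{k+2}-(3-h_{k+1})a_{k+1}+2a_k=V_k+S_k-S_{k+1}+O(\omega_k+\omega_{k+1}+\sigma_k^3). \tag{18}$$

Call a pair of bounded sequences $(\varphi,\varphi')$ *exchanged* if $\varphi_{k+1}=\varphi_k'+O(\delta_k)$ and $\varphi'_{k+1}=\varphi_k+O(\delta_k)$. By Lemma 3, the pairs $(h,h')$, $(b\nu,b\nu')$ and $(N,N')$ are exchanged. Given an exchanged pair, set

$$\theta=\frac{3\varphi+(3-h)\varphi'}{D},\qquad \theta'=\frac{3\varphi'+(3-h')\varphi}{D}.$$

The pair $(\theta,\theta')$ is exchanged too, and $3\theta-(3-h)\theta'=\varphi$. Shifting indices gives

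$$\theta_ka_{k+2}\simeq\theta_ka_k,\qquad \theta_k(3-h_{k+1})a_{k+1}\simeq\theta_k'(3-h_k)a_k,\qquad \theta_kS_{k+1}\simeq\theta_k'S_k .$$

Multiplying (18) by $\theta_k$ therefore yields

$$\varphi_ka_k\simeq\theta_kV_k+(\theta_k-\theta_k')S_k . \tag{19}$$

Take $(\varphi,\varphi')=(-2b\nu,-2b\nu')$. By (11) and (19),

$$\mu_{k+1}-\mu_k\simeq e_k^T\Lambda_k(G_k)e_k+e_k^T\widetilde\Lambda_k(G_k)e_k,$$

where

$$\Lambda(\lambda)=\frac1\mu+(\theta+\theta')\frac{\lambda-\mu}{2\mu^2},\qquad
\widetilde\Lambda(\lambda)=(\theta-\theta')\Big(\frac1\mu+\frac{\lambda-\mu}{2\mu^2}\Big).$$

*Step 2: making the quadratic term positive.* Let $X_k$ be bounded symmetric matrices that commute with $G_k$ and satisfy $X_{k+1}=\pm X_k+O(\delta_k)$, with a fixed sign. The differences of $e_k^TX_ke_k$ telescope, so (14) gives

$$e_k^T\big(\pm G_k^2/\mu_k-I\big)X_ke_k\simeq0 .$$

We use this twice.

- With the minus sign and $X=(I+G^2/\mu)^{-1}\widetilde\Lambda(G)$, it shows that $e^T\widetilde\Lambda(G)e\simeq0$.
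- With the plus sign and $X=G^2/\mu-I$, it shows that $e^T(G^2/\mu-I)^2e\simeq0$.

Thus, for any constant $K$,

$$\mu_{k+1}-\mu_k\simeq e_k^T\Big(\Lambda_k(G_k)+K\big(G_k^2/\mu_k-I\big)^2\Big)e_k .$$

The identities

$$\theta+\theta'=-\frac{2b\big((6-h')\nu+(6-h)\nu'\big)}{D},\qquad 2D=(6-h')h+(6-h)h'$$

give $\Lambda(\pm b)=L_\pm/(2\mu D)$. By (16), these two values are bounded below by a positive constant. The affine function $\Lambda$ has bounded coefficients, and $(\lambda^2/\mu-1)^2$ vanishes only at $\pm b$. So for a large $K$, independent of $\beta$, the matrix in parentheses is uniformly positive definite.

For small $\beta$ the cubic error terms can be absorbed, and we obtain

$$\mu_j-\mu_i\ge c\sum_{k=i}^{j-1}\sigma_k^2-\bar c(\sigma_i^2+\sigma_j^2)-o(1). \tag{20}$$

*Step 3: conclusion.* Take $i$ along a subsequence with $\mu_i\to\rho^2$. Then $\sigma_i=o(1)$ by (17). Suppose that there is a first $j>i$ with $\mu_j<\rho^2-\beta$. Then $\mu_j<\mu_{j-1}$, so (17) gives $\sigma_{j-1}=o(1)$, and Lemma 3 gives $\sigma_j=o(1)$. Now (20) implies $\beta\le o(1)$, which is false for large $i$.

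Since $\beta$ is arbitrarily small, $b_k\to\rho$. Letting $j\to\infty$ in (20) gives $\sum\sigma_k^2<\infty$.

Finally, apply (19) to each entry of $(N,N')$. It shows that $\sum a_kN_k$ satisfies the Cauchy criterion. By (10), $E_k$ converges. ∎

A *zigzag* is a state $(0,u,E)$ with $\|E\|\le\varepsilon_1$, $b>0$, $e=0$ and $a=0$. Equivalently,

$$u=\sqrt{\tfrac{1+b}2}\,y_++\sqrt{\tfrac{1-b}2}\,y_-,\qquad Gy_\pm=\pm b\,y_\pm,\qquad \|y_\pm\|=1. \tag{21}$$

The map $T$ reverses the sign of $y_-$ and leaves $E$ unchanged. So every zigzag is a fixed point of $F=T\circ T$. To work in an open subset of a Euclidean space, extend $T$ and the functions above to all $u\neq0$ by first normalizing $u$.

**Lemma 6.** *At a zigzag, both roots of*

$$\zeta^2-(5-D)\zeta+4=0 \tag{22}$$

*are eigenvalues of the derivative $F'$. Every other eigenvalue is $0$, $1$, $b^2$, or $\lambda^2/b^2$ for an eigenvalue $\lambda$ of $G$.*

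*Proof.* Consider the nested subspaces of variations

$$\mathcal V_1=\{d\eta=0\},\qquad \mathcal V_2=\mathcal V_1\cap\{da=dz=0\},\qquad \mathcal V_3=\mathcal V_2\cap\{dE=0\}.$$

By (9), $F'$ preserves $\mathcal V_1$ and multiplies $d\eta$ by $b^2$.

Near a zigzag, $a$ and $\sigma$ are at most proportional to the distance from it. So on $\mathcal V_1$, equations (12) and (13) show that $T'$ acts on $(da,dz)$ by

$$Y(h)=\begin{pmatrix}2-h&1\\-h&1\end{pmatrix},\qquad \det Y(h)=2 .$$

The pair $(da,dz)$ takes all values on $\mathcal V_1$. Indeed, rotating $u$ in the plane of $y_\pm$ gives a nonzero multiple of $(1,0)$. Doing so at the partner zigzag and applying $T'$ gives a nonzero multiple of $(2-h',-h')$. Here $h'>0$, because $|\nu'|\le\sqrt{p'}$ and $b<1$.

Hence $F'$ preserves $\mathcal V_2$ and acts on $\mathcal V_1/\mathcal V_2$ as $Y(h')Y(h)$. This matrix has determinant $4$ and trace $5-D$.

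By (10), $F'$ leaves $dE$ unchanged on $\mathcal V_2$. It therefore preserves $\mathcal V_3$ and is the identity on $\mathcal V_2/\mathcal V_3$. On $\mathcal V_3$ it is a restriction of $du\mapsto(I-uu^T)G^2du/b^2$. This accounts for all eigenvalues. ∎

We next need a result of the kind used to show that gradient methods avoid saddle points [15]. We prove a version for compact sets of fixed points, because Lemma 5 does not show that $u_{2k}$ converges.

**Lemma 7.** *Let $F$ be a $C^1$ map on an open subset of a Euclidean space, and let $\tau>1$. Let $\mathcal K$ be a compact set of fixed points, at each of which $F'$ has no eigenvalue of modulus $\tau$ and at least one of larger modulus. Then $\mathcal K$ has an open neighborhood $U$ such that $Z=\{\xi:F^j(\xi)\in U\text{ for all }j\ge0\}$ has measure zero.*

*Proof.* For $\xi$ near $\mathcal K$, put $X=F'(\xi)/\tau$. Let $P_>$ and $P_<$ be its spectral projectors for the exterior and interior of the unit circle. Define

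$$Q_\xi(y)=\sum_{j\ge1}\|X^{-j}P_>y\|^2-\sum_{j\ge0}\|X^jP_<y\|^2,$$

where inverses are taken on the range of $P_>$. This quadratic form depends continuously on $\xi$ and takes some positive values. It satisfies

$$Q_\xi(Xy)-Q_\xi(y)=\|P_>y\|^2+\|P_<y\|^2\ge\tfrac12\|y\|^2 .$$

Write $y_+=F(\xi+y)-F(\xi)$. By uniform continuity there are $\varepsilon>0$ and a neighborhood $U_0$ of $\mathcal K$ such that, for $\xi\in U_0$ and $\|y\|\le\varepsilon$, we have $\|y_+\|\le\bar c\|y\|$ and

$$Q_{F(\xi)}(y_+)\ge\tau^2Q_\xi(y)+\tfrac14\|y\|^2,\qquad |Q_{F(\xi)}(y)-Q_\xi(y)|\le\tfrac18\|y\|^2. \tag{23}$$

Choose an open $U$ with $\mathcal K\subset U\subset U_0$ on which $d=\sup_U\|F(\xi)-\xi\|$ is small. Suppose that $\xi,\xi+y\in U$, $\|y\|\le\varepsilon$ and $Q_\xi(y)\ge0$. Since $\|y_+-y\|\le2d$, (23) gives

$$\tfrac14\|y\|^2\le Q_{F(\xi)}(y_+)-Q_\xi(y)\le O(d)\|y\|+\tfrac18\|y\|^2 .$$

Thus $\|y\|=O(d)$, and $\|y_+\|\le\varepsilon$ if $d$ is small enough.

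Now let $\xi,\xi+y\in Z$ with $\|y\|\le\varepsilon$ and $Q_\xi(y)>0$. By induction the two orbits stay within distance $\varepsilon$, while by (23) the form evaluated at their difference grows geometrically. This is impossible. So near each of its points, the Borel set $Z$ misses an open cone with vertex at that point. It has no density points and is therefore null. ∎

**Lemma 8.** *Suppose that $\dim\mathcal S\ge2$. Under the unit-step map $(x,E)\mapsto(x_+,E_+)$ on $\{0<\|x\|<\varepsilon_0,\ \|E\|<\varepsilon_0\}$, the preimage of a null set is null.*

*Proof.* The map is analytic on a connected domain. It suffices to find one point where its Jacobian is nonsingular, since the critical set is then null and the map is a local diffeomorphism elsewhere.

Rescale $x$ by a factor tending to zero. By (9), the map converges with its derivatives to a limit. In the input coordinates $(v,E)$, where $x=(I+E)v$, this limit is

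$$(v,E)\mapsto\big(Ev,\ E-(v^TEv)N\big).$$

Since $\mathcal S$ contains a positive definite matrix and has dimension at least two, it contains a small invertible indefinite matrix $E$. Choose $v\ne0$ with $v^TEv=0$. A variation in the kernel of the derivative satisfies

$$E\,dv+dE\,v=0,\qquad dE=(t+2v^TE\,dv)N,\qquad\text{where } t=v^TdE\,v .$$

The first equation gives $v^TE\,dv=-t$, so $dE=-tN$. Since $v^TNv=1$, we get $t=-t$. Hence $dE=0$ and $dv=0$. ∎

We state the main theorem in the original coordinates. "Almost every" refers to Lebesgue measure on $\mathbb R^n\times\mathcal S$, and a run that stops at $x^*$ is assigned $\rho=0$.

**Theorem 1.** *Let Assumptions 1–3 hold, with a fixed weight or with Choice 2. Then $(x^*,A^*)$ has a neighborhood $\mathcal U\subset\mathbb R^n\times\mathcal S$ with the following properties.*

*(a) From every $(x_0,A_0)\in\mathcal U$, Algorithm 1 takes unit steps and converges to $x^*$, and the limit*

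$$\rho=\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|_H}{\|x_k-x^*\|_H}$$

*exists. If $\rho>0$, then $B_k$ tends to a limit $B_\infty$, both $\rho$ and $-\rho$ are eigenvalues of $I-B_\infty^{-1}H$, and the normalized errors satisfy $u_{k+2}-u_k\to0$.*

*(b) For almost every $(x_0,A_0)\in\mathcal U$, either $\rho=0$ or at least one of $\pm\rho$ is a repeated eigenvalue of $I-B_\infty^{-1}H$.*

*(c) If the weight is balanced, then for almost every $(x_0,A_0)\in\mathcal U$ we have $\rho=0$. That is, the convergence is Q-superlinear.*

*Proof.* Return to the normalized coordinates, and write $\xi_k=(\eta_k,u_k,E_k)$. By Lemmas 2 and 5, the limit $\rho$ exists. If it is positive, all cluster points of $\xi_k$ are zigzags with $b=\rho$ and the same matrix $E_\infty$. This proves (a).

If $\dim\mathcal S=1$, no element of $\mathcal S$ is indefinite, so there are no zigzags and $\rho=0$. Assume from now on that $\dim\mathcal S\ge2$.

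For rational $\tau>1$, let $\mathcal K_\tau$ be the set of fixed points of $F$ at which $F'$ has no eigenvalue of modulus $\tau$ and at least one of larger modulus. We claim that the initial data whose cluster set is contained in some $\mathcal K_\tau$ form a null set.

The set $\mathcal K_\tau$ is the intersection of an open set and a closed set. So it has a countable family of compact subsets such that each of its compact subsets lies in a member of the family. Apply Lemma 7 to every member, for every $\tau$. This gives countably many null sets $Z$.

Each $Z$ also meets $\{\|u\|=1\}$ in a set that is null for the surface measure. This follows from Fubini's theorem, since a point of $Z$ remains in $Z$ when $u$ is slightly rescaled.

If the cluster set of a run is contained in $\mathcal K_\tau$, some $\xi_k$ belongs to one of these sets $Z$. For $\eta>0$, the pair $(\eta,u)$ gives polar coordinates for $x$. Repeated use of Lemma 8 now proves the claim.

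For (b), suppose that $\rho>0$ and that both eigenvalues $\pm\rho$ are simple. By (21), the cluster set has at most four points. At each of them, (22) has a root of modulus at least $2$. So the cluster set lies in $\mathcal K_\tau$ for some rational $\tau\in(1,2)$, and the claim applies.

For (c), note that the vectors $y_\pm$ in (21) are eigenvectors of $E$ with eigenvalues of opposite signs. Also, $v$ and $\hat v$ are within $O(\varepsilon_1)$ of $(y_+\pm y_-)/\sqrt2$. By (8), at every zigzag,

$$0\le p,p'\le\bar p+O(\varepsilon_1),\qquad D=9-(2-p)(2-p')+O(\varepsilon_1).$$

Since $\bar p<5/2$, we may have chosen $\varepsilon_1$ and $c_0$ so small that $c_0\le D\le10-c_0$ at every zigzag. Then both roots of (22) have modulus at least $1+c_1$, for a constant $c_1>0$.

By Lemma 6, the remaining eigenvalues at the cluster points of a run with $\rho>0$ belong to one finite set, determined by $E_\infty$ and $\rho$. Choose a rational $\tau\in(1,1+c_1)$ outside that set. The cluster set then lies in $\mathcal K_\tau$, and the claim proves (c). ∎

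## IV. EXAMPLES AND APPLICATIONS

This section is analytical. No numerical experiments are reported.

### A. DIAGONAL, SPARSE AND GENERAL STRUCTURES

**Corollary 1.** *Let Assumption 1 hold, with $C=0$ and $H$ diagonal. With Choice 1 or Choice 2, Algorithm 1 converges Q-superlinearly for almost every pair $(x_0,B_0)$ near $(x^*,H)$ with $B_0$ diagonal.*

*Proof.* Here $[s,t]=\sum w_i^2s_i^2t_i^2$, so the weight is positive. Eigenvectors of the diagonal matrix $H^{-1}E$ for different eigenvalues have disjoint supports. Hence (8) holds with $\bar p=1$. ∎

**Corollary 2.** *Let Assumption 1 hold, and let $\mathcal S_0$ be any linear space of symmetric matrices that contains $H-C(x^*)$. Let $M\succ0$ satisfy $\lambda_{\max}(M^{-1}H)\le2\lambda_{\min}(M^{-1}H)$. With the weight (7), Algorithm 1 converges Q-superlinearly for almost every $(x_0,A_0)\in\mathbb R^n\times\mathcal S$ near $(x^*,A^*)$.*

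*Proof.* We have

$$[s,t]=(s^TMs)(t^TMt)+\kappa\langle\Pi(ss^T),\Pi(tt^T)\rangle .$$

The second term is at most half the first in absolute value, so the weight is positive.

In (8), the vectors $y,y'$ are $H$-orthogonal. So $s=y+y'$ and $t=y-y'$ have equal $H$-norms, and $t^TMt\le2s^TMs$. Consequently

$$[t,t]\le\tfrac32(t^TMt)^2\le6(s^TMs)^2\le6[s,s].$$

Cauchy–Schwarz gives (8) with $\bar p=\sqrt6<5/2$. ∎

For (1), Corollary 2 applies with $C=J^TJ$ and any linear structure of the second term in (2), whether or not the residual vanishes. For example, that term is diagonal when each residual is a sum of functions of one variable.

The exceptional set cannot be removed, so the classical theorem for every nearby start [1], [2] is false for these updates.

**Proposition 1.** *Under Assumptions 1–3, suppose that $f$ is quadratic, $C$ is constant, $\Gamma\equiv H$ and $\dim\mathcal S\ge2$. Every neighborhood of $(x^*,A^*)$ contains initial data for which $A_k$ is constant and $\rho>0$.*

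*Proof.* In normalized coordinates, join a small positive definite matrix of $\mathcal S$ to its negative by a path of small nonzero matrices $E\in\mathcal S$. Along this path, $\lambda_{\max}(G)+\lambda_{\min}(G)$ changes sign. Where it vanishes, $G$ has eigenvalues $\pm\rho$ with $\rho>0$.

Take $u$ as in (21) and a small $\eta>0$. The error terms in (10) vanish for this problem, and $a_k=0$ for all $k$. So the matrix never changes, and the error contracts by exactly $\rho$ at each step. ∎

### B. APPLICATION TO A 3DOF PLANAR ARM

Consider the three-link arm of [7], with link lengths $l_j>0$. Use the absolute link angles $x_j$ as variables. For a target $y_{\rm tar}$, the residual is

$$r(x)=\sum_{j=1}^3l_j(\cos x_j,\ \sin x_j)^T-y_{\rm tar}.$$

The second term of (2) is exactly diagonal. With $C=J^TJ$, the structured curvature estimate and Choice 1 with $w_i=1$, the update (6) becomes

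$$A_{k+1}=A_k+\frac{r_{k+1}^T(J_{k+1}-J_k)s_k-s_k^TA_ks_k}{\sum_i(s_k)_i^4}\,\operatorname{diag}\big((s_k)_i^2\big). \tag{24}$$

Suppose that the target is out of reach, say $y_{\rm tar}=(l_1+l_2+l_3+d,\,0)^T$ with $d>0$. Then $x^*=0$, and

$$C(x^*)=ll^T,\qquad A^*=d\operatorname{diag}(l),\qquad H=ll^T+A^*\succ0 .$$

The Gauss–Newton matrix has rank one at the solution. Nevertheless, (24) converges Q-superlinearly for almost every $(x_0,A_0)$ near $(x^*,A^*)$.

To see this, suppose that $\rho>0$ and that $\lambda\in\{\rho,-\rho\}$ is a repeated eigenvalue in Theorem 1(b). Then $\Delta-\lambda ll^T$ has rank at most one, where $\Delta=(1-\lambda)A_\infty-A^*$ is diagonal. A symmetric $3\times3$ matrix of rank one with nonzero off-diagonal entries is determined by those entries, so $\Delta=0$. Thus $A_\infty-A^*=\lambda A^*/(1-\lambda)$ is definite. This contradicts the presence of both eigenvalues $\pm\rho$, and Theorem 1(b) gives the assertion.

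For a target that the arm can reach exactly, the Hessian is singular and the theorem does not apply directly. If a quadratic posture penalty makes the Hessian at the minimizer positive definite, Corollary 2 applies, with the penalty's Hessian included in $C$.

## V. CONCLUSION

Near a nondegenerate minimizer of an analytic function, with exact structure and a positive balanced weight, one scalar curvature condition per step gives Q-superlinear convergence from almost every initial point and matrix. This covers the least-change diagonal updates when the Hessian at the solution is diagonal. With the sized weight (7) and a factor-two approximation of the Hessian, it covers every linear structure.

The result is local, gives no explicit superlinear rate, and takes the initial point and matrix jointly generic. It says nothing about diagonal models of a Hessian that they cannot represent. For positive weights that are not balanced, we have not excluded a set of positive measure of runs whose limit has a repeated eigenvalue $\pm\rho$.

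## REFERENCES

[1] C. G. Broyden, J. E. Dennis, and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, vol. 12, pp. 223–245, 1973.

[2] J. E. Dennis and H. F. Walker, "Convergence theorems for least-change secant update methods," *SIAM J. Numer. Anal.*, vol. 18, pp. 949–987, 1981.

[3] J. E. Dennis and H. Wolkowicz, "Sizing and least-change secant methods," *SIAM J. Numer. Anal.*, vol. 30, pp. 1291–1314, 1993.

[4] M. Zhu, J. L. Nazareth, and H. Wolkowicz, "The quasi-Cauchy relation and diagonal updating," *SIAM J. Optim.*, vol. 9, pp. 1192–1204, 1999.

[5] S. Enshaei, W. J. Leong, and M. Farid, "Diagonal quasi-Newton method via variational principle under generalized Frobenius norm," *Optim. Methods Softw.*, vol. 31, pp. 1258–1271, 2016.

[6] M. M. Yahaya, P. Kumam, A. M. Awwal, and S. Aji, "A structured quasi-Newton algorithm with nonmonotone search strategy for structured NLS problems and its application in robotic motion control," *J. Comput. Appl. Math.*, vol. 395, Art. no. 113582, 2021.

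[7] M. M. Yahaya, P. Kumam, A. M. Awwal, P. Chaipunya, S. Aji, and S. Salisu, "A new generalized quasi-Newton algorithm based on structured diagonal Hessian approximation for solving nonlinear least-squares problems with application to 3DOF planar robot arm manipulator," *IEEE Access*, vol. 10, 2022, doi: 10.1109/ACCESS.2022.3144875.

[8] J. E. Dennis and J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods," *Math. Comp.*, vol. 28, pp. 549–560, 1974.

[9] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods," *IMA J. Numer. Anal.*, vol. 8, pp. 141–148, 1988.

[10] S. Yang and Y.-X. Yuan, "The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces," arXiv:2608.07839, 2026.

[11] D. Li, X. Jiang, and M. Hong, "Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$," arXiv:2607.21579, 2026.

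[12] D. Leventhal and A. S. Lewis, "Randomized Hessian estimation and directional search," *Optimization*, vol. 60, pp. 329–345, 2011.

[13] A. Rodomanov and Y. Nesterov, "Greedy quasi-Newton methods with explicit superlinear convergence," *SIAM J. Optim.*, vol. 31, pp. 785–811, 2021.

[14] X. Li and Y.-X. Yuan, "Error bounds for diagonal metric updates from secant information," arXiv:2612.36227, 2026.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, pp. 311–337, 2019.
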